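\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\tB}{\widetilde B}
\newcommand{\tb}{\widetilde b}
\newcommand{\tv}{\widetilde v}
\newcommand{\tS}{\widetilde S}
\newcommand{\tL}{\widetilde\Lambda}

\title{Sensitivities of Solvers That Do Not Converge\\[4pt]
\large Bias and Correction of Windowed Tangent and Adjoint Linearizations on Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a steady-state solver does not converge, sensitivities can be computed by
linearizing its first $n$ iterations and averaging the objective over a window.
In practice the linearization has an error of some size $\delta$, whose effect
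has been analyzed for contractive iterations. This work treats smooth iterations
without assuming contraction. On a bounded orbit along which the objective
gradient stays away from zero, the worst-case sensitivity error is $O(\delta)$
uniformly in $n$ if the orbit tends to a linearly stable periodic orbit.
Otherwise it is exponentially large along a sequence of $n$, for every
$\delta>0$. For attracting invariant circles that turn monotonically with the
design, and barring convergence to unstable cycles, the exact windowed
sensitivity converges at almost every design. Generically its limit is not
integrable near any design with irrational rotation number. On attracting
Diophantine circles and tori, a smooth linearization error that damps the phase
produces an explicit bias which is independent of $\delta$ to leading order. In
a pseudo-transient Newton example the computed sensitivity has the wrong sign at
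arbitrarily small residuals and linearization errors. On such circles and tori,
a correction costing one additional tangent or adjoint recursion attains the
optimal error $O(\delta)$, for arbitrary linearization errors, when
$n\approx\delta^{-1/2}$.
\end{abstract}

\section{Introduction}

Gradient-based design in Computational Fluid Dynamics relies on tangent and
adjoint equations that are derived by setting the discrete residual to zero.
Many solvers never reach such a state. The residual falls to a plateau, the
iterates oscillate, and the steady adjoint depends strongly on where the run is
stopped \cite{KD}. Padway and Mavriplis \cite{PM19,PM20} proposed to average
the objective over a window of iterations and to differentiate the solution
process itself. An exact derivative of an implicit solver is rarely affordable,
so this pseudo-time accurate approach is used with an approximate linearization.
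In \cite{PM21} they bounded the resulting error, and concluded that it is
controlled by the residual together with the accuracy of the linearization.
Their motivation was nonconvergent simulations, but their bound assumes a
contractive iteration, as does the classical theory of differentiated fixed
point iterations \cite{Gil,Chr}. It leaves open whether a nearly exact
linearization gives nearly correct sensitivities when the solver keeps
oscillating.

The closest results on oscillating states concern exact linearizations. Krakos,
Wang, Hall and Darmofal \cite{KWHD} proved that smooth windows give convergent
sensitivities on periodic orbits of differential equations, and Schotth\"ofer
et al.\ \cite{Sch} applied this to shape optimization. The limit cycle of an
iteration is a different object. It is an invariant circle whose dynamics
alternate between mode locking and quasi-periodicity as the design changes. For
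quasi-periodic motion, Das and Yorke \cite{DY} proved rapid convergence of
windowed averages, and Dankowicz and Sieber \cite{DS} derived adjoint equations
for invariant tori. Galatolo and Sorrentino \cite{GS} obtained stability and
linear response results for Diophantine circle maps.

This paper answers the question left by \cite{PM21}, for smooth iterations. Let
$\delta$ bound the error in the linearization of one step. On any bounded orbit
along which the objective gradient stays away from zero, an $O(\delta)$ bound
holds for all window lengths and all such errors if and only if the orbit tends
to a linearly stable periodic orbit (Proposition~\ref{prop:dich}). On an
attracting Diophantine circle or torus, even a smooth error that makes the
tangent problem stable generally leaves a bias that does not shrink with
$\delta$. Proposition~\ref{prop:bias} gives a formula for it, and
Proposition~\ref{prop:ex} gives a Newton-type solver in which the sensitivity
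has the wrong sign. The cause is the linear drift of the tangent along the
cycle. This drift can be measured and subtracted using only the inexact
linearization, with no knowledge of the frequencies. With a window of length
about $\delta^{-1/2}$ the error is then $O(\delta)$, which is the best possible
order (Proposition~\ref{prop:fix}).

We also determine what the exact windowed sensitivity computes. For a monotone
family of attracting circles, barring convergence to unstable cycles, it tends
to the derivative of the long-time average at almost every design
(Proposition~\ref{prop:exact}). That result is assembled largely from known
tools. In contrast with periodic orbits of differential equations, however,
this derivative is generically not integrable near any design with irrational
rotation number (Proposition~\ref{prop:nonint}). The windowed objective then
acquires unboundedly many local minima there, although the dynamics are not
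chaotic.

We first review the windowed tangent and adjoint systems and develop them about
a quasi-periodic state. We then treat general bounded orbits, followed by the
exact, approximate and corrected linearizations of limit cycles, and close with
the example. Each proposition is stated at the end of the derivation that
proves it.

\section{Background and Setting}

\subsection{Fixed Point Iteration and Windowed Objective}

The solver acts on a finite-dimensional state by
\begin{equation}
u^{k+1}=N(u^k,D)=u^k+A(u^k,D)R(u^k,D),
\end{equation}
where $R$ is the residual and $A$ defines the solution method. The design
variable $D$ is a scalar; several design variables can be treated one at a
time. The map $N$, the objective $L(u,D)$ and the initial state $u^0(D)$ are
$C^\infty$, and the orbit is bounded. Fix a window $w\ge0$ in
$C_c^\infty((\frac12,1))$ with $\int w=1$, and put
\begin{equation}
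w_k=\frac1n\,w\Big(\frac kn\Big),\qquad L_n(D)=\sum_kw_kL(u^k,D),\qquad
\bar L(D)=\limsup_{n\to\infty}\frac1n\sum_{k<n}L(u^k,D).
\end{equation}
We write $O(n^{-\infty})$ for a term that is $O(n^{-s})$ for every $s$.
Constants may depend on the problem, the design and the window, but not on $n$
or $\delta$. The symbol $\gamma$ denotes a constant in $(0,1)$.

\subsection{A Review of the Pseudo-Time Accurate Tangent and Adjoint}

Let $B_k$, $b_k$ and the row vector $g_k$ be the partial derivatives $N_u$,
$N_D$ and $L_u$ at $(u^k,D)$. A \emph{$\delta$-linearization} is any pair of
sequences
\begin{equation}
\tB_k=B_k+E_k,\qquad \tb_k=b_k+e_k,\qquad \norm{E_k}\le\delta,\quad\norm{e_k}\le\delta .
\end{equation}
In \cite{PM21}, $E_k$ and $e_k$ are the errors in the derivatives of $A$,
multiplied by $R$. If the residual stays away from zero, every small error has
this form. The tangent system and its sensitivity are
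\begin{equation}
\tv_{k+1}=\tB_k\tv_k+\tb_k,\qquad \tv_0=\frac{du^0}{dD},\qquad
\tS_n=\sum_kw_k\big(L_D(u^k,D)+g_k\tv_k\big).
\end{equation}
The adjoint system, written for row vectors with $\tL_n=0$, gives the same number:
\begin{equation}\label{eq:adj}
\tL_k=w_kg_k+\tL_{k+1}\tB_k,\qquad
\tS_n=\sum_kw_kL_D(u^k,D)+\tL_0\tv_0+\sum_{k<n}\tL_{k+1}\tb_k .
\end{equation}
All results therefore hold in both modes. For $\delta=0$ we drop the tildes,
and $S_n=L_n'(D)$.

\subsection{Limit Cycles}\label{sec:lc}

We call a design \emph{locked} if the orbit converges to a periodic orbit whose
multipliers all lie in the open unit disc. This includes convergence to a
linearly stable steady state.

We call a design \emph{quasi-periodic} if there are a $C^\infty$ embedding $K$
of $\mathbb R^d/\mathbb Z^d$, with $d\ge1$, and a Diophantine vector $\omega$
such that
\begin{equation}
N(K(\theta),D)=K(\theta+\omega),\qquad
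u^k=K(\theta_k)+O(\gamma^k),\qquad \theta_k=\theta_0+k\omega,
\end{equation}
and the linearization along this torus contracts exponentially modulo its
tangent spaces. Diophantine means that
$\operatorname{dist}(j\cdot\omega,\mathbb Z)\ge c\norm j^{-C}$ for all nonzero
$j\in\mathbb Z^d$.

We say that the solver has a \emph{monotone family of limit cycles} over a
compact interval $I$ of designs if the following hold.
\begin{enumerate}
\item There is a $C^3$ family of embedded invariant circles $x\mapsto U(x,D)$.
Each is normally hyperbolic and attracting, $N_u$ is invertible on it, and its
basin contains $u^0(D)$.
\item The circle maps defined by $N(U(x,D),D)=U(f_D(x),D)$ satisfy
$\partial_xf>0$ and $\partial_Df>0$.
\item The designs at which the orbit converges to a cycle that is repelling
within the circle form a null set.
\end{enumerate}
We also write $f_D$ for the lift to $\mathbb R$. Its rotation number $\rho(D)$
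is continuous and nondecreasing. If $\rho$ is not constant, it is irrational on
a set of positive measure \cite{Her}.

\section{Development of the Tangent and Adjoint about a Quasi-Periodic State}
\label{sec:dev}

Fix a quasi-periodic design. Let $B$, $b$, $g$ denote $N_u$, $N_D$, $L_u$ at
$K(\theta)$, and let $B^{(k)}(\theta)=B(\theta+(k-1)\omega)\cdots B(\theta)$.
For a function $\psi$ on the torus, $\av\psi$ is its mean and
$\psi_+(\theta)=\psi(\theta+\omega)$. For the functions on the torus introduced
below, a subscript $k$ means evaluation at $\theta_k$.

By Fourier series, every smooth $\psi$ of mean zero equals $\chi-\chi_+$ for a
unique smooth $\chi$ of mean zero. In particular the partial sums of
$\psi(\theta_k)$ are bounded. Repeated summation by parts, as in \cite{DY}, gives
\begin{equation}\label{eq:avg}
\frac1n\sum_ka(k/n)\,\psi(\theta_k)=\av\psi\int a+O(n^{-\infty})
\end{equation}
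for every smooth $\psi$ and every $a\in C_c^\infty((0,1))$. The same argument
applies to periodic sequences.

\subsection{Phase and Transverse Directions}

The matrix $T=\partial_\theta K$ satisfies $BT=T_+$. Let $T^\dagger$ be its
pseudo-inverse, and let $T^\perp=I-TT^\dagger$. The matrix
$T^\perp(\theta+k\omega)B^{(k)}(\theta)$ is a product of $k$ translates of
$T^\perp_+B$. It decays exponentially by hypothesis, and by the product rule so
does each of its derivatives. Multiplying it on the left by
$(T_+^\dagger B)(\theta+k\omega)$ gives the increment of the sequence
$T^\dagger(\theta+k\omega)B^{(k)}(\theta)$. That sequence therefore converges
exponentially to a smooth limit $Z$. With $\Pi=I-TZ$ we obtain
\begin{equation}
ZT=I,\qquad Z_+B=Z,\qquad \Pi_+B=B\Pi,\qquad \norm{B^{(k)}\Pi}\le C\gamma^k .
\end{equation}
Thus $B^{(k)}$ is uniformly bounded. Since
$\tB_k=B(\theta_k)+O(\delta+\gamma^k)$, the discrete Gronwall inequality gives
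\begin{equation}\label{eq:gron}
\norm{\tB_{k-1}\cdots\tB_j}\le Ce^{C\delta(k-j)} .
\end{equation}

\subsection{Bounded Tangent and Adjoint Solutions}

For a smooth column vector $y$, the equation
\begin{equation}\label{eq:V}
V_+=BV+y-T_+\av{Z_+y}
\end{equation}
has the smooth solution
\[
V(\theta)=T(\theta)\xi(\theta)+\sum_{k\ge0}(B^{(k)}\Pi)(\theta-k\omega)\,y(\theta-(k+1)\omega),
\qquad \xi_+-\xi=Z_+y-\av{Z_+y}.
\]
From now on $V$ is the solution for $y=b$, and $\nu=\av{Z_+b}$. Then
$V_k+kT_k\nu$ solves the exact tangent system on the torus. We call $T\nu$ the
\emph{drift}.

For a smooth row vector $y$ with $\av{yT}=0$, let $\chi-\chi_+=yT$ with
$\av\chi=0$, and set
\[
\mathcal Gy=\chi Z+\sum_{k\ge0}y(\cdot+k\omega)B^{(k)}\Pi .
\]
Then $\mathcal Gy=y+(\mathcal Gy)_+B$ and $\av{(\mathcal Gy)T}=0$, so
$\mathcal G$ can be applied repeatedly. Because $gT=\partial_\theta(L\circ K)$
has mean zero, we may define $Y=\mathcal Gg$, which satisfies
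\begin{equation}\label{eq:Y}
Y=g+Y_+B,\qquad\av{YT}=0 .
\end{equation}
Equations (\ref{eq:V}) and (\ref{eq:Y}) give
$\av{gV}=\av{Y_+(V_+-BV)}=\av{Y_+b}$. We put
\begin{equation}
S_*=\av{L_D+gV}=\av{L_D+Y_+b}.
\end{equation}

\subsection{Error Representation}

For finitely supported weights $a_j$, let
$\Lambda_k[a,y]=\sum_{j\ge k}a_j\,y(\theta_j)B^{(j-k)}(\theta_k)$. The exact
windowed adjoint on the torus is $\Lambda_k=\Lambda_k[w,g]$. If $\av{yT}=0$ and
$\nabla a_j=a_j-a_{j-1}$, summation by parts gives
\[
\Lambda_k[a,y]=a_k(\mathcal Gy)(\theta_k)+\Lambda_{k+1}[\nabla a,\mathcal Gy]\,B(\theta_k).
\]
We iterate this identity. The differences $\nabla^rw_j$ are $O(n^{-r-1})$, and
the boundary terms vanish for $k\le n/2$ once $n$ is large. Hence
\begin{equation}\label{eq:Lam}
\Lambda_{k+1}=w_kY_{k+1}+O(n^{-2}),\qquad \sum_{k\le n}\norm{\Lambda_k}\le C,\qquad
\Lambda_k=O(n^{-\infty})\ \text{ for }k\le n/2 .
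\end{equation}
If $x_{k+1}=B(\theta_k)x_k+r_k$ for $k\ge k_0$, where $k_0\le n/2$, then duality gives
\begin{equation}\label{eq:dual}
\sum_kw_kg(\theta_k)x_k=\Lambda_{k_0}x_{k_0}+\sum_{k_0\le k<n}\Lambda_{k+1}r_k .
\end{equation}

Suppose that the products $\tB_{k-1}\cdots\tB_j$ are bounded by a constant for
$j\le k\le n$, so that $\tv_k=O(k+1)$. Apply (\ref{eq:dual}) to
$x_k=\tv_k-V_k-kT_k\nu$, for which $r_k=E_k\tv_k+e_k+O((k+1)\gamma^k)$. By
(\ref{eq:Lam}), the initial term and the exponentially small terms contribute
$O(n^{-\infty})$. By (\ref{eq:avg}) and $\av{gT}=0$, so does
$\sum_kkw_k(gT)(\theta_k)\nu$. We arrive at
\begin{equation}\label{eq:master}
\tS_n=S_*+\sum_{k<n}\Lambda_{k+1}\big(E_k\tv_k+e_k\big)+O(n^{-\infty}).
\end{equation}
The window cancels the drift in the objective, but the drift remains in the
term $E_k\tv_k$.

\section{General Stability Proof for Approximate Linearization of a Bounded Iteration}

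In this section the orbit is any bounded orbit. Let $\mathcal E_n(\delta)$ be
the supremum of $|\tS_n-S_n|$ over all $\delta$-linearizations. We determine
when it stays bounded.

At a locked design $\norm{B_{k-1}\cdots B_j}\le C\gamma^{k-j}$, so $v_k$ is
bounded and the perturbed products are at most $C(\gamma+C\delta)^{k-j}$. The
difference $\tv_k-v_k$ is propagated by these products and forced by
$E_kv_k+e_k$. It is therefore $O(\delta)$ uniformly in $k$ when $\delta$ is small.

For the converse, assume that $\liminf\norm{g_k}>0$ and that
$\mathcal E_n(\delta)\le e^{o(n)}$ for some $\delta>0$. We show that the design
is locked. Comparing $e_0$ with $-e_0$ in (\ref{eq:adj}) shows that
$\delta\norm{\tL_1}\le\mathcal E_n(\delta)$ for every $\delta$-linearization.
Take any sequence with $\norm{\tB_k-B_k}\le\delta/2$. Fix $s_0$ with $w(s_0)>0$
and let $i=\lfloor s_0n\rfloor$. The adjoint recurrence at step $i$ forces
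$\norm{\tL_{j+1}}\ge c/n$ for $j=i-1$ or for $j=i$. Adding a matrix $H$ of norm
$\delta/2$ to $\tB_j$ changes $\tL_1$ by $\tL_{j+1}H\tB_{j-1}\cdots\tB_1$. A
suitable $H$ of rank one then gives
$\norm{\tB_{j-1}\cdots\tB_1}\le Cn\delta^{-2}\mathcal E_n(\delta)$. Every large
$i$ arises from some $n$, so
\begin{equation}\label{eq:subexp}
\norm{\tB_{i-1}\cdots\tB_1}\le e^{o(i)} .
\end{equation}

We now choose the perturbation by Millionshchikov's method of rotations
\cite{Mil}. Take $\kappa>0$ with $((1+\kappa)^2-1)\sup\norm{B_k}\le\delta/2$,
and then $m$ with $\kappa(1+\kappa)^m\ge2$. Put
\[
M_j=B_{jm}\cdots B_{(j-1)m+1},\qquad \mu_j=\max\big\{\norm{M_j},\tfrac12(\delta/2)^m\big\}.
\]
Any vector $x$ entering block $j$ can be stretched by a factor of at least
$2\mu_j$, in one of two ways.
\begin{itemize}
\item Replace each $B_k$ by $B_k\pm(\delta/2)I$, with the better sign at each
step. This stretches $x$ by at least $(\delta/2)^m$.
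\item Multiply each factor by $1+\kappa$, and also multiply the first on the
right by $I\pm\kappa H$. Here $\norm H=1$, and $H$ sends $x/\norm x$ to a top
right singular vector of $M_j$. One of the two signs stretches $x$ by at least
$\kappa(1+\kappa)^m\norm{M_j}\ge2\norm{M_j}$.
\end{itemize}
By (\ref{eq:subexp}), $\prod_{j\le J}2\mu_j\le e^{o(J)}$.

The last step follows Pliss \cite{Pli}. The sums $\sum_{j\le J}\log(3\mu_j/2)$
tend to $-\infty$, so infinitely many of them are at least as large as all
later ones. For these $J$,
\[
\mu_{J+1}\cdots\mu_{J+i}\le(2/3)^i\qquad\text{for all }i\ge1 .
\]
Let $y_j=u^{jm+1}$. The $\mu_j$ are bounded away from zero and the derivative
of $N^m$ is uniformly continuous on bounded sets. Hence there is $r>0$ such
that this derivative has norm at most $\frac54\mu_j$ within distance $r$ of
$y_{j-1}$. On the closed ball of radius $r$ about $y_J$, the map $N^{mi}$ then
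has Lipschitz constant $(5/6)^i$, by induction on $i$. Since the orbit is
bounded, two of these indices $J<J'$ satisfy $\norm{y_J-y_{J'}}\le r/2$ and
$(5/6)^{J'-J}\le1/2$. So $N^{m(J'-J)}$ is a contraction of that ball into
itself, and the design is locked.

\begin{proposition}\label{prop:dich}
Let the orbit be bounded, with $\liminf_k\norm{g_k}>0$. If the design is locked,
then $\mathcal E_n(\delta)\le C\delta$ for all $n$ and all small $\delta$.
Otherwise,
\[
\limsup_{n\to\infty}\frac1n\log\mathcal E_n(\delta)>0\qquad\text{for every }\delta>0 .
\]
\end{proposition}

\section{Sensitivity Convergence Proof for Exact Linearization of a Limit Cycle}

\subsection{Convergence at Almost Every Design}

At a locked design the attracting cycle persists and depends smoothly on $D$,
and $v_k$ converges exponentially to its derivative. Hence
$S_n=\bar L'(D)+O(n^{-\infty})$.

At a quasi-periodic design, (\ref{eq:master}) gives $S_n=S_*+O(n^{-\infty})$.
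We show that $S_*=\bar L'(D)$. Let $\chi-\chi_+=L\circ K-\bar L(D)$. Both
$\partial_\theta\chi$ and $YT$ are solutions of $\psi-\psi_+=gT$ with mean
zero, so they are equal. Let $K(\theta(u))$ be the point of the torus nearest
to $u$, and define
\[
X(u)=\chi(\theta(u))+Y(\theta(u))\big(u-K(\theta(u))\big).
\]
On the torus $X=\chi$ and $X_u=Y$. By (\ref{eq:Y}), the function
$L(u,D)-\bar L(D)-X(u)+X(N(u,D))$ vanishes on the torus together with its
gradient.

Some iterate of $N(\cdot,D)$ halves the distance to the torus in a neighborhood
of it. For $D'$ near $D$, the orbit therefore accumulates within $C|D'-D|$ of
the torus. Thus $\bar L(D')=\int L(u,D')\,d\pi$ for an $N(\cdot,D')$-invariant
probability measure $\pi$ supported within that distance. By invariance and
Taylor's theorem,
\begin{align*}
\bar L(D')-\bar L(D)&=\int\big[L(u,D')-\bar L(D)-X(u)+X(N(u,D'))\big]\,d\pi\\
&=(D'-D)\int\big[L_D+X_u(N)N_D\big]\,d\pi+O(|D'-D|^2).
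\end{align*}
As $D'\to D$, unique ergodicity of the rotation forces $\pi$ to converge to the
image under $K$ of Lebesgue measure. So $\bar L'(D)=S_*$.

It remains to show that, in a monotone family, almost every design is of one of
these two types. By the stable foliation \cite{HPS}, the orbit is exponentially
asymptotic to an orbit on the circle. If $\rho=p/q$, it converges to a solution
of $f_D^q(x)=x+p$. These solutions form local $C^1$ graphs $D=\tau(x)$, and the
multiplier is $1$ exactly where $\tau'=0$. By Sard's theorem and condition 3 of
Section~\ref{sec:lc}, almost every design with rational $\rho$ is locked.

Let $c_0=\min\partial_Df$. If $D_1<D_2$ and $\rho(D_1)>p/q$, then
$f^q_{D_2}(x)>x+p+c_0(D_2-D_1)$ for all $x$. Therefore
\begin{equation}\label{eq:rho}
c_0(D_2-D_1)\le q\rho(D_2)-p,
\end{equation}
and a symmetric inequality holds below $p/q$. The set where
$0<|\rho-p/q|<q^{-4}$ thus has measure $O(q^{-3})$. There are $O(q)$ relevant
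values of $p$. By the Borel--Cantelli lemma, $\rho(D)$ is Diophantine for almost
every $D$ at which it is irrational; a sharper result of this kind is due to
Tsujii \cite{Tsu}.

For irrational $\rho$, Denjoy's inequality shows that the derivatives of
$f_D^{\pm k}$ are $e^{o(k)}$. The circle is then $r$-normally hyperbolic for
every $r$, and hence $C^\infty$ \cite{HPS}. Yoccoz's theorem \cite{Yoc84} states
that a $C^\infty$ circle diffeomorphism with Diophantine rotation number is
$C^\infty$ conjugate to the rotation. This provides $K$.

Finally, differentiate $N(U(x,D),D)=U(f_D(x),D)$ in $D$, multiply by $Z_+$ and
average over $\theta$. The terms containing $U_D$ cancel, leaving
$\nu=\av{Z_+(U_x\circ f_D)\,\partial_Df}$. The integrand never vanishes, so
$\nu\ne0$.

\begin{proposition}\label{prop:exact}
At every locked or quasi-periodic design, $\bar L$ is differentiable and
$S_n=\bar L'(D)+O(n^{-\infty})$. In a monotone family of limit cycles, almost
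every design is either locked or quasi-periodic with $d=1$ and $\nu\neq0$.
\end{proposition}

\subsection{Loss of Integrability at the Edge of a Locking Interval}

We next show that this convergence generically fails in the mean over designs.
Consider a monotone family, and let $\ell(x,D)=L(U(x,D),D)$. Let $p/q$, in
lowest terms, lie strictly between the values of $\rho$ at the ends of $I$. Let
$D_0$ be the largest design with $\rho=p/q$, and write $f=f_{D_0}$, so that
$f^q(x)\ge x+p$ for all $x$. Assume that
\begin{itemize}
\item[(E1)] $f$ has exactly one periodic orbit $\mathcal O$.
\end{itemize}
For $x\notin\mathcal O$, the images of $[x,f^q(x)-p)$ under $f^k$,
$k\in\mathbb Z$, tile the complement of $\mathcal O$. Denjoy's distortion
estimate says that $\log(f^k)'$ varies by at most $\operatorname{Var}\log f'$ on
an interval whose first $k$ images are disjoint. So $(f^k)'(x)$ is comparable
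to the length of the $k$th tile, and for $\psi(x,D)$ of class $C^1$ the series
\begin{equation}
\mathcal M\psi(x)=\sum_{k\in\mathbb Z}\partial_x\psi(f^k(x),D_0)\,(f^k)'(x)
\end{equation}
converges uniformly on compact sets disjoint from $\mathcal O$. It satisfies
$(\mathcal M\psi\circ f)f'=\mathcal M\psi$. Assume also that
\begin{itemize}
\item[(E2)] $\mathcal M(\log\partial_xf)$ is not identically zero;
\item[(E3)] $\mathcal M\ell\ne0$ almost everywhere.
\end{itemize}
Condition (E2) plays the role of a nontrivial Mather invariant in the study of
saddle-nodes \cite{NPT,Yoc95}, although we will not need that theory.

Choose $p',q'$ with $p'q-pq'=1$, and let $P=jp+p'$ and $Q=jq+q'$ for large $j$.
The intervals $I_j=\{\rho=P/Q\}$ are disjoint and approach $D_0$ from the right.
We will show that $\int_{I_j}|\bar L'|\ge c/Q$. Below, constants do not depend
on $j$, and $\asymp$ means equality up to such constant factors.

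\paragraph{Periodic orbits in $I_j$.}
For each $x$, the equation $f_D^Q(x)=x+P$ has a unique solution $D=\tau(x)$. The
function $\tau$ is $C^3$, with range $I_j$. Put $G(x)=f_{\tau(x)}(x)$. Then
$\tau\circ G=\tau$, $G^k(x)=f^k_{\tau(x)}(x)$ and $G^Q(x)=x+P$, so $G$ is an
increasing diffeomorphism. Since $qP-pQ=1$, the arc $J(x)=[x,G^q(x)-p)$ joins
$x$ to the next point of its orbit on the circle. The $Q$ arcs $J(G^kx)$ tile
the circle. They are the images of $J(x)$ both under $G^k$ and under
$f^k_{\tau(x)}$. Let $\lambda_k$ be their lengths.

Restrict $x$ to a compact set disjoint from $\mathcal O$, so that
$\lambda_0\asymp1$, and evaluate all partial derivatives at $D=\tau(x)$. The
distortion estimate gives $\partial_xf_D^k(x)\asymp\lambda_k$ for $0\le k\le Q$.
In particular the multiplier $\mu(x)=\partial_xf_D^Q(x)$ satisfies
$\mu\asymp1$. The chain rule and the Cauchy--Schwarz inequality give
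\begin{equation}\label{eq:Om}
\Omega(x):=\partial_Df_D^Q(x)=\mu(x)\sum_{k=1}^Q
\frac{\partial_Df_D(G^{k-1}x)}{\partial_xf_D^k(x)}
\asymp\sum_{k=1}^Q\frac1{\lambda_k}\ge Q^2,\qquad
\tau'=\frac{1-\mu}{\Omega}=O(Q^{-2}).
\end{equation}
The same formula shows that
$0\le\partial_Df_D^k\le(\Omega/\mu)\,\partial_xf_D^k$ for $0\le k\le Q$. Hence
$(G^k)'=\partial_xf_D^k+\tau'\partial_Df_D^k\le C\lambda_k$.

\paragraph{Sums over these orbits.}
For $\psi$ of class $C^1$ we claim that, uniformly on such compact sets,
\begin{equation}\label{eq:lim}
\frac d{dx}\sum_{-Q/2<k\le Q/2}\psi\big(G^k(x),\tau(x)\big)\longrightarrow\mathcal M\psi(x)
\qquad(j\to\infty).
\end{equation}
The terms containing $\tau'$ total $O(1/Q)$. For fixed $k$, $G^k\to f^k$ in
$C^1$, because $\tau\to D_0$ and $\tau'\to0$. The remaining terms with
$|k|\ge k_0$ total at most $C(1-\sum_{|k|<k_0}\lambda_k)$. As $j\to\infty$, this
bound tends to the same expression for the tiles of $f$. That expression
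decreases to zero as $k_0\to\infty$, uniformly by Dini's theorem. This proves
(\ref{eq:lim}).

\paragraph{The width of $I_j$.}
Fix $x_0\notin\mathcal O$, and let $J=J(x_0)$ and $\Omega_0=\Omega(x_0)$. The
arcs $J$ converge to $[x_0,f^q(x_0)-p]$, and lie in a fixed compact arc $J^+$
disjoint from $\mathcal O$. For $x\in J$ we have
$\sum_{k<Q}|G^kx-G^kx_0|\le1$ and $Q|\tau(x)-\tau(x_0)|\le C$. The derivatives
in (\ref{eq:Om}) at $x$ and at $x_0$ are therefore comparable. So
$\Omega\asymp\Omega_0$ and $|\tau'|\le C/\Omega_0$ on $J$.

Apply (\ref{eq:lim}) to $\psi=\log\partial_xf$. By (E2), there is a fixed
subinterval of $J$ on which $|(\log\mu)'|\ge c$ for all large $j$. On one of its
two outer quarters, $1-\mu$ has constant sign and $|1-\mu|\ge c$. Integrating
$\tau'$ there gives $|I_j|\ge c/\Omega_0$.

\paragraph{The sensitivity on $I_j$.}
Let $\Psi(x)$ be the sum in (\ref{eq:lim}) for $\psi=\ell$. Almost every
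$D\in I_j$ is locked. Its limiting cycle contains a point $x\in J$ with
$\tau(x)=D$, and
\[
\bar L'(D)=\frac{\Psi'(x)}{Q\,\tau'(x)} .
\]
This holds whichever attracting cycle the solver selects. By (E3), the measure
of $\mathcal Z=\{x\in J^+:|\mathcal M\ell(x)|\le2\eta\}$ tends to zero with
$\eta$. We can thus fix $\eta>0$, independent of $j$, such that
$|\tau(\mathcal Z\cap J)|\le C|\mathcal Z|/\Omega_0\le|I_j|/2$. For almost every
other $D\in I_j$, (\ref{eq:lim}) gives $|\Psi'(x)|\ge\eta$, and so
$|\bar L'(D)|\ge c\eta\,\Omega_0/Q$. Therefore
\[
\int_{I_j}|\bar L'|\,dD\ge\frac c{jq+q'},
\]
and the sum over $j$ diverges.

\paragraph{Genericity.}
Consider pairs $(f_D,\ell)$ of class $C^r$, $3\le r\le\infty$, with
$\partial_xf>0$ and $\partial_Df>0$. Add to $f_D$ a small nonnegative function
of $x$ that vanishes, nondegenerately, exactly on one periodic orbit of
$f_{D_0}$. This leaves $D_0$ unchanged and gives (E1) with $(f^q)''>0$ on
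$\mathcal O$, which is an open condition. On this open set the series
$\mathcal M$ depends continuously on the pair, by the bound on its tail.

Condition (E2) is then open. It is dense, because a perturbation supported near
a point $x_1\notin\mathcal O$ can change $f''(x_1)$ while keeping $f(x_1)$ and
$f'(x_1)$. This changes exactly one term of the series at $x_1$.

For each $i$, the condition that $\{\mathcal M\ell=0\}$ have measure less than
$1/i$ is open. For density, take a smooth $\psi(x)$ supported on the closure of
one tile, with $\psi'\ne0$ almost everywhere on that tile. Then
$\mathcal M\psi\ne0$ almost everywhere on the circle. The zero sets of
$\mathcal M(\ell+\epsilon\psi)$ for distinct $\epsilon$ are disjoint up to null
sets, so all but countably many of them are null.

Intersecting over $i$ and $p/q$ gives a residual set of pairs. Every open
interval on which $\rho$ is not constant contains an edge $D_0$. By
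(\ref{eq:rho}), applied to continued fraction convergents, $\rho$ is never equal
to an irrational constant on an interval.

\begin{proposition}\label{prop:nonint}
In a monotone family of limit cycles, if (E1)--(E3) hold at $D_0$, then
\[
\int_{D_0}^{D_0+\epsilon}|\bar L'(D)|\,dD=\infty\qquad\text{for every small }\epsilon>0 .
\]
For a residual set of pairs $(f_D,\ell)$ in $C^r$, $3\le r\le\infty$, these
conditions hold at every such edge. In that case $\bar L'$ is not integrable on
any neighborhood of any design with irrational rotation number.
\end{proposition}

By Fatou's lemma, the total variation $\int|S_n|$ of $L_n$ on such an interval
tends to infinity, while $L_n$ stays bounded. A continuous function with $i$
interior local minimizers has at most $2i+2$ intervals of monotonicity. This
gives the following consequence for optimization.

\begin{corollary}
On every interval where $\bar L'$ is not integrable, the number of local
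minimizers of the windowed objective $L_n$ tends to infinity with $n$. The same
holds after adding any fixed $C^1$ function of $D$ to the objective.
\end{corollary}

\section{Sensitivity Bias Proof for Approximate Linearization of a Limit Cycle}

The errors in Proposition~\ref{prop:dich} are chosen to destabilize the tangent
system. We now compute the effect of a smooth error, including one that
stabilizes it. Fix a quasi-periodic design. Let $E_k=\delta F(u^k)$ for a fixed
smooth matrix function with $\norm F\le1$, and let $\norm{e_k}\le\delta$.
Writing $F$ also for $F\circ K$, define
\begin{equation}\label{eq:alpha}
\Gamma=\av{Z_+FT},\qquad\beta=\av{Y_+FT},\qquad
\alpha(s)=\int_0^se^{t\Gamma}\nu\,dt .
\end{equation}
The $d\times d$ matrix $\Gamma$ measures how the error damps or amplifies the
phase. The row vector $\beta$ measures how it transfers phase into the
objective. We take $\delta$ small and consider two regimes:
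\begin{itemize}
\item[(a)] $\delta n\le t_0$, for a fixed $t_0$;
\item[(b)] all eigenvalues of $\Gamma$ have negative real part, and $n$ is arbitrary.
\end{itemize}
In both, $\norm{\alpha(\delta k)}\le C\min\{1,\delta k\}$ for $k\le n$.

We use the method of averaging. By (\ref{eq:V}), there is a smooth $W$ with
$W_+=BW+FT-T_+\Gamma$. Let $a(s)$ solve $a'=\Gamma a+\epsilon\nu$, where
$\epsilon$ is $0$ or $1$, and put
\begin{equation}\label{eq:ansatz}
x_k=(T_k+\delta W_k)\,a(\delta k)+\epsilon\delta V_k .
\end{equation}
As long as $a$ is bounded, substitution gives
\begin{equation}\label{eq:defect}
\begin{aligned}
&x_{k+1}-(B+\delta F)(\theta_k)x_k-\epsilon\delta\,b(\theta_k)\\
&\qquad=T_{k+1}\big[a(\delta k+\delta)-a(\delta k)-\delta\Gamma a(\delta k)-\epsilon\delta\nu\big]+O(\delta^2)
=O(\delta^2).
\end{aligned}
\end{equation}

We claim that in both regimes
\begin{equation}\label{eq:prod}
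\norm{\tB_{k-1}\cdots\tB_j}\le Ce^{-c\delta(k-j)},\qquad 0\le j\le k\le n .
\end{equation}
In regime (a) this follows from (\ref{eq:gron}). In regime (b), fix $t>0$ and let
$\Phi$ be the product of $m=\lceil t/\delta\rceil$ consecutive factors
$(B+\delta F)(\theta_k)$, starting at any $j$. Equation (\ref{eq:defect}) with
$\epsilon=0$, together with Gronwall's inequality, gives
$\Phi T_j=T_{j+m}e^{\delta m\Gamma}+O(\delta)$. Comparison with the
exponentially decaying solution $B^{(k-j)}(\theta_j)\Pi_j$ gives
$\Phi\Pi_j=O(\delta)$. Since $I=T_jZ_j+\Pi_j$, we have $\norm\Phi\le1/2$ if $t$
is first chosen large and $\delta$ is then small. This proves (\ref{eq:prod})
for the factors on the torus. The actual factors differ from them by
$O(\gamma^k)$, which by Gronwall's inequality changes only the constant $C$.

Now take $\epsilon=1$ and $a=\alpha$ in (\ref{eq:ansatz}). The difference
$\delta\tv_k-x_k$ is $O(\delta)$ at $k=0$. It is propagated by $\tB_k$ and
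forced by terms of size $O(\delta^2+\delta(k+1)\gamma^k)$. By (\ref{eq:prod}),
\[
\delta\tv_k=T_k\,\alpha(\delta k)+O(\delta),\qquad 0\le k\le n .
\]
Insert this in (\ref{eq:master}) and use (\ref{eq:Lam}). The $O(n^{-2})$ part of
the adjoint contributes $O(\delta)$, because $\alpha(\delta k)=O(\delta n)$. Thus
\[
\tS_n=S_*+\sum_kw_k\,(Y_+FT)(\theta_k)\,\alpha(\delta k)+O(\delta)+O(n^{-\infty}).
\]
The sequence $w_k\alpha(\delta k)$ has total variation $O(\delta)$, and
$(Y_+FT)(\theta_k)-\beta$ has bounded partial sums. Summation by parts therefore
replaces $Y_+FT$ by $\beta$ with error $O(\delta)$. The remaining Riemann sum
differs from its integral by $O(\delta)$, since $w(s)\alpha(\delta ns)$ has
variation $O(\delta n)$.

\begin{proposition}\label{prop:bias}
At a quasi-periodic design, let $E_k=\delta F(u^k)$ with $F$ smooth, and let
$\norm{e_k}\le\delta$. For small $\delta$, uniformly in regime (a) and in
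regime (b),
\[
\tS_n=\bar L'(D)+\beta\int_0^1w(s)\,\alpha(\delta ns)\,ds+O(\delta)+O(n^{-\infty}),
\]
with $\beta$ and $\alpha$ given by (\ref{eq:alpha}).
\end{proposition}

\begin{corollary}\label{cor:short}
For $\delta n\le1$,
\[
\tS_n-\bar L'(D)=\delta n\,\beta\nu\int_0^1s\,w(s)\,ds+O(\delta+\delta^2n^2)+O(n^{-\infty}).
\]
\end{corollary}

\begin{corollary}\label{cor:long}
If all eigenvalues of $\Gamma$ have negative real part, then
\[
\limsup_{n\to\infty}\big|\tS_n-\bar L'(D)+\beta\Gamma^{-1}\nu\big|\le C\delta .
\]
The bias $-\beta\Gamma^{-1}\nu$ does not depend on $\delta$. If $d=1$, $\nu\ne0$
and $g\not\equiv0$ on the circle, then every real number is the bias of some
smooth $F$ with $\Gamma<0$.
\end{corollary}

For the last statement, take $F=yT^\dagger$ on the circle, so that
$\Gamma=\av{Z_+y}$ and $\beta=\av{Y_+y}$. These two functionals of $y$ are
linearly independent. Indeed, $Y=cZ$ would give $c=\av{YT}=0$, and then $g=0$ by
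(\ref{eq:Y}). So $\Gamma<0$ and $\beta$ can be prescribed, and scaling $F$ down
to norm at most one does not change their ratio.

In the situation of Corollary~\ref{cor:long}, the tangent solution is bounded
and the long-window sensitivities agree to $O(\delta)$. Reducing $\delta$ also
changes their limit points by only $O(\delta)$. None of these checks reveals
the bias.

\section{Development and Convergence Proof of the Drift-Corrected Tangent and Adjoint}

\subsection{Corrected Systems}

For a differential equation, secular growth can be removed by subtracting a
multiple of the known vector field. This is done in oscillator sensitivity
analysis \cite{WTWB} and by the time dilation term of least squares shadowing
\cite{WHB}. An iteration provides no such vector, since $u^{k+1}-u^k$ is not
tangent to the cycle. We instead let the inexact linearization measure the
drift during the first half of the run.

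Take $\sigma\ge0$ in $C_c^\infty((0,\frac12))$ with $\int\sigma=1$. Let
$\sigma_k=\sigma(k/n)/n$ and $n_0=\lfloor n/2\rfloor$. Given two
$\delta$-linearizations $(\tB_k,\tb_k)$ and $(\tB'_k,\tb'_k)$, define
\begin{equation}\label{eq:corr}
\begin{aligned}
h_{k+1}&=\tB'_kh_k+\sigma_k\tb'_k, & h_0&=0,\\
y_{k+1}&=\tB_ky_k+\tb_k-h_{k+1}\quad(k\ge n_0), & y_{n_0}&=0,\\
\widehat S_n&=\sum_kw_k\big(L_D(u^k,D)+g_ky_k\big).
\end{aligned}
\end{equation}
The two linearizations may coincide. We allow them to differ because the error
of an inexact Krylov solve depends on its right-hand side. For the adjoint
form, keep $\tL_k$ from (\ref{eq:adj}) and add one recursion, with $\Xi_n=0$:
\begin{equation}
\Xi_k=\mathbf 1_{k>n_0}\tL_k+\Xi_{k+1}\tB'_k,\qquad
\widehat S_n=\sum_kw_kL_D(u^k,D)+\sum_{n_0\le k<n}\tL_{k+1}\tb_k-\sum_{k<n}\sigma_k\Xi_{k+1}\tb'_k .
\end{equation}
Neither $\tL_k$ nor $\Xi_k$ depends on which design variable is being varied.

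\subsection{Error Bound and Its Optimality}

Let $\delta$ be small and $\delta n\le1$. We assume nothing about the errors
except their size. At a locked design, $h_k$ is exponentially small in $n$ for
$k\ge n_0$. It follows that $y_k-v_k=O(\delta)+O(n^{-\infty})$ on the window,
and Proposition~\ref{prop:exact} applies.

At a quasi-periodic design, only indices $k\ge cn$ enter (\ref{eq:corr}). After
enlarging $\delta$ by $O(\gamma^{cn})$, we may therefore assume that
$u^k=K(\theta_k)$. By (\ref{eq:gron}), $h_k$ is bounded. Put $a_k=Z_kh_k$, so
that $h_k=T_ka_k+\Pi_kh_k$. Apply $Z_{k+1}$ and $\Pi_{k+1}$ to the recursion for
$h_k$ and use (\ref{eq:avg}). For $k\ge n_0$ this gives
\begin{equation}\label{eq:h}
a_k-\nu=O(\delta n)+O(n^{-\infty}),\qquad a_{k+1}-a_k=O(\delta),\qquad
\Pi_kh_k=O(\delta)+O(n^{-\infty}).
\end{equation}
By (\ref{eq:V}), the difference $x_k=y_k-V_k$ satisfies
$x_{k+1}=B(\theta_k)x_k+r_k$, where
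\[
r_k=\big(E_ky_k+e_k-\Pi_{k+1}h_{k+1}\big)-T_{k+1}(a_{k+1}-\nu).
\]
Equivalently, $x_{k+1}=\tB_kx_k+O(\delta n)+O(n^{-\infty})$. So (\ref{eq:gron})
gives $\norm{y_k}\le C(1+\delta n^2)$. Equations (\ref{eq:avg}), (\ref{eq:Lam})
and (\ref{eq:dual}) give
\[
\widehat S_n=S_*+\sum_{n_0\le k<n}\Lambda_{k+1}r_k+O(n^{-\infty}).
\]
Since $\sum\norm{\Lambda_k}\le C$, the first group of terms in $r_k$ contributes
$O(\delta+\delta^2n^2)+O(n^{-\infty})$. By (\ref{eq:Lam}) and (\ref{eq:h}), the
last term contributes
\[
-\sum_kw_k\,(YT)(\theta_{k+1})\,(a_{k+1}-\nu)+O(\delta)+O(n^{-\infty}).
\]
Here $YT$ has mean zero, and hence bounded partial sums. By (\ref{eq:h}), the
sequence $w_k(a_{k+1}-\nu)$ has total variation $O(\delta)+O(n^{-\infty})$.
Summation by parts shows that the sum is of that order as well.

For a lower bound, suppose that $g\not\equiv0$ on the torus, so that
$Y\not\equiv0$. Choose a smooth vector field $e(u)$, with $\norm e\le1$, that
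equals $cY_+^T$ on the torus for some $c>0$. The two iterations
$N(u,D')\pm\delta(D'-D)e(u)$ have the same orbit at $D'=D$, and $(B_k,b_k)$ is a
$\delta$-linearization of both. By Proposition~\ref{prop:exact} and the formula
for $S_*$, their true sensitivities differ by $2c\delta\av{\norm Y^2}$.

\begin{proposition}\label{prop:fix}
Let the design be locked or quasi-periodic; in a monotone family of limit
cycles this covers almost every design. For small $\delta$, for $\delta n\le1$,
and uniformly over all $\delta$-linearizations,
\[
\big|\widehat S_n-\bar L'(D)\big|\le C(\delta+\delta^2n^2)+O(n^{-\infty}).
\]
In particular, the error is $O(\delta)$ when $n=\lceil\delta^{-a}\rceil$, for any
fixed $0<a\le\frac12$. At a quasi-periodic design with $g\not\equiv0$, no method
that sees the iteration only through its orbit at $D$ and a
$\delta$-linearization can guarantee an error $o(\delta)$.
\end{proposition}

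The correction thus removes the leading term in Corollary~\ref{cor:short}. At
$n\approx\delta^{-1/2}$ and with $\beta\nu\ne0$, it reduces the error from order
$\sqrt\delta$ to order $\delta$.

\section{Impact of Approximate Linearization on a Pseudo-Transient Newton Solver}

We now exhibit the bias in closed form for a solver of the type studied in
\cite{PM21}, namely an exact Jacobian augmented with a pseudo-time term. For
$z\in\mathbb C=\mathbb R^2$, let
\begin{equation}\label{eq:ex}
R(z,D)=(1+iD-|z|^2)z,\qquad A=(5I-R_u)^{-1},\qquad L=|z|^2,
\end{equation}
where $R_u$ is the real $2\times2$ Jacobian. In the linearization, every
derivative of $A$ is multiplied by $1-\epsilon$, with $0<\epsilon\le1$. The
residual is linearized exactly, so $\delta=O(\epsilon|R|)$.

The iteration commutes with rotations. With $s=|z|^2$, at real $z$ we have
\[
5I-R_u=\begin{pmatrix}4+3s&D\\-D&4+s\end{pmatrix},\qquad
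N(z,D)=\lambda z,\qquad\lambda=\frac{(5+2s)(4+s+iD)}{(4+3s)(4+s)+D^2}.
\]
At $(s,D)=(0,3)$,
\[
|\lambda|=1,\qquad\partial_s\log\lambda=\frac{-2-3i}{25},\qquad
\partial_D\log\lambda=\frac{-3+4i}{25}.
\]
For $D$ slightly below $3$, the equation $|\lambda|=1$ therefore defines an
attracting circle with $s=\frac32(3-D)+O((3-D)^2)$. On it $\bar L=s$, and the
residual stalls at a level $O(\sqrt s)$.

Write the tangent as $\tv_k=z^k\xi_k$, where $z^k$ is the $k$th iterate, and
identify $\xi$ with $(\operatorname{Re}\xi,\operatorname{Im}\xi)$. The exact
linearization is
\[
\xi\mapsto\xi+2s\,(\partial_s\log\lambda)\operatorname{Re}\xi+\partial_D\log\lambda .
\]
Dropping the derivatives of $A$ altogether gives $v\mapsto5Av+AR_D$. In the
variable $\xi$, its constant term is $i/5+O(s)$ on the circle, and its linear
part sends
\[
1\mapsto\frac5{5+2s},\qquad i\mapsto\frac{5i}{5+2s}\cdot\frac{4+3s+iD}{4+s+iD}.
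\]
The approximate linearization is the combination of these two maps with
weights $1-\epsilon$ and $\epsilon$. On the circle it is
\[
\xi\mapsto\Big(I+\frac{2s}{25}M+O(s^2)\Big)\xi
+\frac1{25}\begin{pmatrix}-3+3\epsilon\\4+\epsilon\end{pmatrix}+O(s),\qquad
M=\begin{pmatrix}-2-3\epsilon&3\epsilon\\-3+3\epsilon&-\epsilon\end{pmatrix}.
\]
The trace of $M$ is negative and $\det M=\epsilon(11-6\epsilon)>0$. For fixed
$\epsilon$ and small $s$, the linear part thus has spectral radius less than
one. Along any orbit converging to the circle, $\xi_k$ tends to the fixed point
$\xi$ of this map, and $\tS_n\to2s\operatorname{Re}\xi$. As $s\to0$, this limit
tends to the first component of $-M^{-1}(-3+3\epsilon,\,4+\epsilon)^T$.

\begin{proposition}\label{prop:ex}
For the solver (\ref{eq:ex}), started in the basin of its limit cycle, and for
every $0<\epsilon\le1$,
\[
\lim_{D\uparrow3}\bar L'(D)=-\frac32,\qquad
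\lim_{D\uparrow3}\ \lim_{n\to\infty}\tS_n=\frac{9+6\epsilon}{11-6\epsilon}>\frac9{11},
\]
while the residual on the limit cycle tends to zero as $D\uparrow3$.
\end{proposition}

The stalled residual and the relative error in the derivative of $A$ can both
be as small as desired, and the computed sensitivity still converges to a value
of the wrong sign. This does not contradict the bound of \cite{PM21}, whose
contraction hypothesis fails here. It shows that the conclusion drawn from that
bound does not extend to limit-cycling solvers.

\section{Conclusion and Future Work}

The aim of this work was to decide when an approximately linearized solver can
be trusted if it does not converge. For smooth iterations, and an objective
gradient that stays away from zero, an error bound that is uniform in the window
length and in the form of the error holds exactly at locked designs. On
quasi-periodic states, the error interacts with the drift of the phase, and
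longer windows can lead to a bias of order one. One additional recursion, with
a window matched to $\delta$, restores the optimal error $O(\delta)$. We also
showed that the exact windowed sensitivity converges almost everywhere in a
monotone family of limit cycles, to a limit that is generically not integrable.

The constants in these estimates depend on the design, and can be large near
resonances and near the onset of the limit cycle. Estimates that are uniform
over designs would be needed to prove convergence of an optimizer. The analysis
does not cover nonsmooth limiters, and for chaotic iterations it gives only the
negative statement of Proposition~\ref{prop:dich}. The corrected adjoint
remains to be tested in a flow solver.

\end{document}
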